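# Exact Sampling Thresholds for Third-Order Tensor Completion by Transformed Multi-Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transformed multi-rank of a third-order tensor lists the ranks of its frontal slices after a transform along the tubes. We determine which multi-ranks can be completed from a given fraction of the entries, when the tube length is fixed and the ranks are proportional to the other two dimensions. The dimension of the fixed multi-rank manifold does not decide this question. Instead, there is one inequality for each subspace of the tube space. If all of them hold strictly, a generic tensor is with high probability the unique completion of its samples. If one fails, the completions form a family whose dimension we compute to first order. For the Fourier transform of any length, and for the cosine transform of a color image, one inequality per set of slices suffices. For other orthogonal transforms this can fail. At small relative ranks, the worst-case oversampling factor of the cosine transform is $q/(q-1)$, where $q$ is the least odd prime factor of the tube length.

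**Keywords:** tensor completion, transformed multi-rank, tangent spaces, sharp threshold, discrete cosine transform

**AMS Subject Classifications:** 15A69, 15A83, 60B20

## 1 Introduction

Let $\mathcal X$ be an $n_1\times n_2\times n_3$ tensor observed on a set $\Omega$ of positions, and let $P_\Omega$ set all other entries to zero. Given the transformed multi-rank $\mathbf r=(r_1,\dots,r_{n_3})$ of $\mathcal X$, the completion problem is
$$\text{find }\mathcal Z\quad\text{s.t.}\quad \operatorname{rank}_t(\mathcal Z)\le\mathbf r,\qquad P_\Omega\mathcal Z=P_\Omega\mathcal X. \tag{1}$$

This notion of rank comes from the t-product of Kilmer and Martin [2], which uses the discrete Fourier transform (DFT). Kernfeld et al. [3] extended it to other invertible transforms. Song, Wang and Ng [1] adopted the discrete cosine transform (DCT). They showed that the tensors of multi-rank $\mathbf r$ form a manifold $\mathcal M_{\mathbf r}$ of dimension $\sum_k r_k(n_1+n_2-r_k)$, and they solved (1) by Riemannian conjugate gradients. Their sample bounds, like that of Zhang and Aeron [4], see only the largest $r_k$. Song, Ng and Zhang [5] proved that $O(\max(n_1,n_2)\sum_k r_k\log(n_1n_2n_3))$ entries suffice for incoherent tensors. For matrices, the optimal order under incoherence was obtained in [6, 7].

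A second line of work studies generic instances through the Jacobian of the sampling map [8]. Hamaguchi and Tanigawa [9] found the threshold for generic tensors of bounded CP rank. For the related problem of rigidity of random graphs, counting parameters is asymptotically sharp in dimensions from order $\log n$ up to $o(\sqrt n)$ [10], and sharp up to a constant factor beyond [11].

The color image experiment in [1] observes a constant fraction of a tensor with $n_3=3$ and the very uneven multi-rank $(29,5,1)$. It suggests a question that these results leave open: *at a given sampling ratio, exactly which multi-ranks can be completed?* Each observed entry mixes the transformed slices. One might therefore expect that the slices share the samples freely, so that only $\dim\mathcal M_{\mathbf r}$ matters. This is false.

### 1.1 The Contribution

We answer the question for every invertible transform, with $n_3$ fixed and the ranks proportional to $n_1$ and $n_2$. For a subspace $W\subseteq\mathbb C^{n_3}$, let $h(W)$ be the dimension, per tube, of the space of tangent directions whose tubes all lie in $W$. Let $f(W)$ be the expected number of independent equations that the samples of one tube impose on $W$. The condition $h\le f$ is easily seen to be necessary. We prove that there is no other obstruction.

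- The set of completions has dimension $n_1n_2\big(\max_W[h(W)-f(W)]+o(1)\big)$ (Theorem 3.3).
- If $h(W)<f(W)$ for all $W\ne0$, the completion is exactly unique (Theorem 4.4).
- For the DFT, and for the DCT with $n_3=3$, the criterion defines an explicit polymatroid (Theorem 5.1). For the DCT of any length, we compute its low-rank limit (Theorem 5.2).

At these ranks, the bounds of [1, 4, 5] eventually exceed the total number of entries. To our knowledge, no sharp uniqueness threshold for unequal multi-ranks was known. Our results concern uniqueness for generic tensors, and we do not claim an efficient algorithm at the threshold.

The form of the answer was suggested by the formula for noncommutative rank [12], the Brascamp–Lieb finiteness condition [13], and results on atoms of free sums [14]. The proofs use none of these. Leaving out one symmetric coordinate, as we do in Section 3, is familiar from the cavity method and from erasure codes [15]. The first step of Theorem 4.4 adapts the closure argument of Lew et al. [16]. Lemma 4.1 uses the dual description of matrix completion in [17], and Lemma 4.3 is in the spirit of Massarenti and Mella [18].

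Section 2 fixes the notation. Section 3 computes the dimension of the set of completions, and Section 4 proves uniqueness. Explicit thresholds are derived in Section 5, and Section 6 concludes. The auxiliary results are proved in Section 7.

## 2 Preliminaries

### 2.1 Tensors and Transformed Multi-rank

Write $N=n_3$ and $n=\min(n_1,n_2)$. The tubes are indexed by $E=[n_1]\times[n_2]$. We work over $\mathbb C$ and fix a basis $\phi_1,\dots,\phi_N$ of $\mathbb C^N$, namely the columns of the inverse transform. Every tensor has a unique expansion
$$\mathcal X=\sum_k\widehat{\mathcal X}^{(k)}\otimes\phi_k,$$
and $\operatorname{rank}_t(\mathcal X)$ lists the ranks of the matrices $\widehat{\mathcal X}^{(k)}$. Up to irrelevant scalings,
$$\phi_k(c)=\cos\frac{\pi(k-1)(2c-1)}{2N}\ \ \text{(DCT)},\qquad \phi_k(c)=e^{2\pi\mathrm i(k-1)(c-1)/N}\ \ \text{(DFT)}.$$

For $S\subseteq[N]$, put $W_S=\operatorname{span}\{\phi_k:k\in S\}$, and put $x(S)=\sum_{k\in S}x_k$ for a vector $x$. For a subspace $W\subseteq\mathbb C^N$, let $\Pi_W$ be the orthogonal projection onto $W$, and let $W^E$ be the space of tensors whose tubes all lie in $W$. The subspaces of $\mathbb C^N$ form a compact space, a disjoint union of Grassmannians.

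### 2.2 Manifolds

For $\mathcal X\in\mathcal M_{\mathbf r}$, write $\widehat{\mathcal X}^{(k)}=\mathbf U_k\mathbf V_k^T$, where the factors have $r_k$ columns and column spaces $U_k$ and $V_k$. The tangent space is [1]
$$T_{\mathcal X}=\bigoplus_kT_k\otimes\phi_k,\qquad T_k=U_k\otimes\mathbb C^{n_2}+\mathbb C^{n_1}\otimes V_k. \tag{2}$$
A statement holds for *generic* $\mathcal X$ if it holds whenever the factors avoid some proper algebraic subset. For a fixed linear space $\mathcal L$ of tensors, $\dim(T_{\mathcal X}\cap\mathcal L)$ is smallest at generic $\mathcal X$. Define
$$\nu(\Omega)=\min_{\mathcal X\in\mathcal M_{\mathbf r}}\dim(T_{\mathcal X}\cap\ker P_\Omega).$$
By the constant rank theorem, the solutions of (1) near a generic $\mathcal X$ form a manifold of dimension $\nu(\Omega)$.

For a real transform, real factors with a joint density are almost surely generic. This includes the Gaussian factors used in [1]. The real solutions near $\mathcal X$ then form a real manifold of dimension $\nu(\Omega)$, so our results also hold over $\mathbb R$.

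### 2.3 The Load of a Subspace

Throughout, $N$ and the transform are fixed, $n\to\infty$, and
$$n_1/n_2\to\gamma\in(0,\infty),\qquad r_k/n_1\to\alpha_k\in[0,1),\qquad r_k/n_2\to\beta_k=\gamma\alpha_k\in[0,1).$$
Thus $\dim T_k/|E|\to d_k:=\alpha_k+\beta_k-\alpha_k\beta_k<1$. Put
$$h_n(W)=|E|^{-1}\min_{\mathcal X\in\mathcal M_{\mathbf r}}\dim(T_{\mathcal X}\cap W^E).$$

**Proposition 2.1.**

(i) *The load $h(W)=\lim_n h_n(W)$ exists, depends on the ranks only through $\alpha$ and $\beta$, and is upper semicontinuous in $W$.*

(ii) *We have $h(W_S)=d(S)$. If the slices are labeled so that $d_1\ge\dots\ge d_N\ge d_{N+1}:=0$, then*
$$h(W)\le\sum_{t=1}^N(d_t-d_{t+1})\dim(W\cap W_{[t]})\le d_1\dim W. \tag{3}$$

(iii) *Suppose that $\alpha_0:=1-\sum_{k=1}^N\alpha_k$ and $\beta_0:=1-\sum_{k=1}^N\beta_k$ are nonnegative, and put $\phi_0=0$. Then*
$$h(W)=\sum_{k,l=0}^N\alpha_k\beta_l\dim\big(W\cap\operatorname{span}\{\phi_k,\phi_l\}\big). \tag{4}$$

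## 3 The Dimension Analysis

### 3.1 The Sampling Model

Fix a probability law $\mu$ on the subsets of $[N]$. Draw independent sets $A_e\sim\mu$ for $e\in E$, and let $\Omega=\{(e,c):c\in A_e\}$. *Uniform sampling at ratio $p$* is the case where each entry is observed independently with probability $p$.

Let $Q_A$ be the coordinate projection of $\mathbb C^N$ onto $A$. Define
$$f(W)=\mathbb E_{A\sim\mu}\dim Q_AW,\qquad \Delta=\max_W\,[h(W)-f(W)].$$
The maximum is attained because $f$ is lower semicontinuous. Taking $W=0$ shows that $\Delta\ge0$. For uniform sampling we write $f_p$ for $f$.

### 3.2 A Test Tangent Space

To bound $\nu(\Omega)$ from above, we may use any convenient tangent space. We take many copies of a small one and rotate them at random.

A *configuration* $\mathsf F$ of size $(m_1,m_2)$ is a family of subspaces $U_k\subseteq\mathbb C^{m_1}$ and $V_k\subseteq\mathbb C^{m_2}$, $k\in[N]$, of arbitrary dimensions. Define $T(\mathsf F)$ as in (2), and put
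$$h_{\mathsf F}(W)=\frac{\dim\big(T(\mathsf F)\cap W^{[m_1]\times[m_2]}\big)}{m_1m_2},\qquad \epsilon(\mathsf F)=\sum_k\Big(\Big|\frac{\dim U_k}{m_1}-\alpha_k\Big|+\Big|\frac{\dim V_k}{m_2}-\beta_k\Big|\Big).$$
Let $\epsilon_n\to0$ be the value of $\epsilon$ on configurations coming from $\mathcal M_{\mathbf r}$.

Adding one dimension to some $U_k$ or $V_k$ enlarges $T(\mathsf F)$ by at most $m_2$ or $m_1$ dimensions, respectively. Removing one shrinks it. Hence, for every configuration $\mathsf G$ of size $(n_1,n_2)$ and every linear space $\mathcal L$,
$$\min_{\mathcal X\in\mathcal M_{\mathbf r}}\dim(T_{\mathcal X}\cap\mathcal L)\le\dim(T(\mathsf G)\cap\mathcal L)+|E|\,(\epsilon(\mathsf G)+\epsilon_n). \tag{5}$$

Given $\mathsf F$, define a configuration $\mathsf F^{[n]}$ of size $(n_1,n_2)$ as follows. Take the direct sum of $\lfloor n_1/m_1\rfloor$ copies of $(U_k)$, and fill the remaining coordinates with blocks of size one that carry zero subspaces. Do the same for $(V_k)$. Then $T(\mathsf F^{[n]})$ is an orthogonal sum over pairs of blocks, with at most four kinds of summand. All but $O(n)$ tubes belong to copies of $T(\mathsf F)$. Therefore $\epsilon(\mathsf F^{[n]})\to\epsilon(\mathsf F)$, and $h_{\mathsf F^{[n]}}\to h_{\mathsf F}$ uniformly.

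Let $O_1$ and $O_2$ be Haar unitary matrices of orders $n_1$ and $n_2$, independent of each other and of $\Omega$. Put
$$T'=(O_1\otimes O_2\otimes\mathrm{Id})\,T(\mathsf F^{[n]}).$$
Let $P_W$ be the orthogonal projection onto $T'\cap W^E$. For $s>0$, define
$$M=M_{W,s}=P_W(\mathrm{Id}+sP_WP_\Omega P_W)^{-1}P_W.$$
This is the posterior covariance of a standard Gaussian element of $T'\cap W^E$ observed on $\Omega$ with noise variance $1/s$. It decreases with $s$ and dominates the projection onto $T'\cap W^E\cap\ker P_\Omega$.

We view $M$ as a matrix of $N\times N$ blocks $M_{ee'}$ and write $\tau=|E|^{-1}\operatorname{Tr}$. Let $C_e$ be the block $M_{ee}$ computed with $A_e$ replaced by $\emptyset$. For an $N\times N$ matrix $C\succeq0$, put
$$\psi_s(C)=\mathbb E_{A\sim\mu}\operatorname{Tr}\big[\mathrm{Id}-(\mathrm{Id}+sQ_ACQ_A)^{-1}\big].$$
This function is continuous and nondecreasing in $C$.

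The following two lemmas are proved in Section 7.

**Lemma 3.1.** *For every $\delta>0$ there is a configuration $\mathsf F$ with*
$$\epsilon(\mathsf F)+\max_W\,[h_{\mathsf F}(W)-f(W)]\le\Delta+\delta.$$

**Lemma 3.2.** *Fix $\mathsf F$, $W$ and $s$. The law of $C_e$ does not depend on $e$, and $0\preceq M_{ee}\preceq C_e\preceq\Pi_W$. Moreover,*
$$\tau(M)+s\,\tau(P_\Omega M)=h_{\mathsf F^{[n]}}(W),\qquad s\,\mathbb E\,\tau(P_\Omega M)=\mathbb E\,\psi_s(C_e), \tag{6}$$
$$\mathbb E\|C_e-\mathbb EC_e\|_F^2=O(1/n). \tag{7}$$

### 3.3 The Dimension Formula

**Theorem 3.3.** *For every transform and every law $\mu$, we have $\nu(\Omega)/(n_1n_2)\to\Delta$ in $L^1$.*

*Proof.* Let $W$ attain $\Delta$. The map $P_\Omega$ sends $T_{\mathcal X}\cap W^E$ into $\bigoplus_eQ_{A_e}W$, so
$$\nu(\Omega)/|E|\ge h_n(W)-|E|^{-1}\sum_e\dim Q_{A_e}W.$$
The right side tends to $\Delta$ in $L^1$. It remains to prove that $\limsup\mathbb E\nu(\Omega)/|E|\le\Delta$.

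Fix $\mathsf F$, and put $\theta_s(W)=\limsup_n\mathbb E\,\tau(M_{W,s})$ and $\theta(W)=\lim_{s\to\infty}\theta_s(W)$. Applying (5) to the rotated configuration gives
$$\limsup_n\mathbb E\nu(\Omega)/|E|\le\theta(\mathbb C^N)+\epsilon(\mathsf F).$$
By Lemma 3.1, it is therefore enough to show that, for every $W$,
$$\theta(W)\le\max_{W'\subseteq W}\,[h_{\mathsf F}(W')-f(W')]. \tag{8}$$

We use induction on $\dim W$. The case $W=0$ is trivial. For each integer $s$, choose a subsequence of $n$ that attains $\theta_s(W)$ and along which $\mathbb EC_e$ converges to a matrix $\Sigma_s$. Then choose a sequence $s\to\infty$ along which $\Sigma_s\to\Sigma$. Let $W'\subseteq W$ be the range of $\Sigma$.

*Case 1: $W'=W$.* Each $\Sigma_s$ has range in $W$, so there is $\zeta>0$ with $\Sigma_s\succeq\zeta\Pi_W$ for all large $s$ in the sequence. By (6) and (7),
$$\theta_s(W)=h_{\mathsf F}(W)-\psi_s(\Sigma_s)\le h_{\mathsf F}(W)-\psi_s(\zeta\Pi_W).$$
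As $s\to\infty$, we have $\psi_s(\zeta\Pi_W)\to\mathbb E\operatorname{rank}(Q_A\Pi_WQ_A)=f(W)$. This proves (8).

*Case 2: $W'\ne W$.* We show that $\theta(W)\le\theta(W')$. Let $R$ apply $\mathrm{Id}-\Pi_{W'}$ to every tube. The kernel of $P_WRP_W$ in $T'\cap W^E$ is $T'\cap(W')^E$. The rotation commutes with $R$, and $T(\mathsf F^{[n]})$ has at most four kinds of summand. Hence there is $\zeta>0$, independent of $n$ and $s$, such that
$$P_WRP_W\succeq\zeta\,(P_W-P_{W'}).$$
Since $M=P_WMP_W$ and $M_{ee}\preceq C_e$, it follows that
$$\mathbb E\,\tau\big((\mathrm{Id}-P_{W'})M\big)\le\zeta^{-1}\mathbb E\,\tau(RM)\le\zeta^{-1}\operatorname{Tr}\big((\mathrm{Id}-\Pi_{W'})\,\mathbb EC_e\big). \tag{9}$$

Fix $t>0$. The inequality $1\le(1+x)^{-1}+x$ for $x\ge0$ gives
$$P_{W'}\preceq M_{W',t}+tP_{W'}P_\Omega P_{W'}.$$
The triangle inequality gives $P_{W'}P_\Omega P_{W'}\preceq2P_\Omega+2(\mathrm{Id}-P_{W'})$. Therefore
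$$\mathrm{Id}\preceq M_{W',t}+2tP_\Omega+(2t+1)(\mathrm{Id}-P_{W'}).$$
Take the trace against $M=M_{W,s}$. Using $0\preceq M\preceq\mathrm{Id}$, (6) and (9), we obtain
$$\theta_s(W)\le\theta_t(W')+\frac{2tN}{s}+\frac{2t+1}{\zeta}\operatorname{Tr}\big((\mathrm{Id}-\Pi_{W'})\Sigma_s\big).$$
The last two terms vanish as $s\to\infty$ along the chosen sequence. Letting $t\to\infty$ gives $\theta(W)\le\theta(W')$, and the induction hypothesis yields (8). ∎

## 4 The Uniqueness

When $\Delta=0$, Theorem 3.3 still allows $o(n^2)$ undetermined directions, as well as distant solutions of (1). Three lemmas, proved in Section 7, serve to exclude both.

**Lemma 4.1.** *Let $b\ge1$ and $r\le\min(m_1,m_2)-b$. Let $B\subseteq[m_1]\times[m_2]$ have fewer than $b^2/4$ elements, and fewer than $b/8$ in each row and each column. For generic $r$-dimensional subspaces $U$ and $V$, no nonzero matrix in $U\otimes\mathbb C^{m_2}+\mathbb C^{m_1}\otimes V$ is supported on $B$.*

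**Lemma 4.2.** *Let $A_1,\dots,A_m\subseteq[N]$ satisfy $\sum_j\dim Q_{A_j}W_S\ge r(S)$ for all $S$. For generic $\mathbf V_k\in\mathbb C^{m\times r_k}$, an array $\sum_k(\mathbf V_kx_k)\otimes\phi_k$ that vanishes at all $(j,c)$ with $c\in A_j$ is zero.*

**Lemma 4.3.** *Suppose that all $r_k<n$, and that $\nu(\Omega)=0$ for the multi-rank $\mathbf r+(1,\dots,1)$. Then a generic $\mathcal X\in\mathcal M_{\mathbf r}$ is the only solution of (1).*

**Theorem 4.4.** *Suppose that $h(W)<f(W)$ for every $W\ne0$. Then, with probability tending to one, $\nu(\Omega)=0$ and a generic $\mathcal X\in\mathcal M_{\mathbf r}$ is the only solution of (1).*

*Proof.* Raising all ranks by one does not change $h$. By Lemma 4.3, it therefore suffices to prove the assertion $\nu(\Omega)=0$.

By semicontinuity, $\eta=\min_{W\ne0}[f(W)-h(W)]$ is positive. Taking for $W$ a coordinate line shows that each $c\in[N]$ lies in $A\sim\mu$ with probability at least $\eta$. For each $n$, fix an $\mathcal X$ that is generic for all of the finitely many conditions used below. Put $K(\Omega)=T_{\mathcal X}\cap\ker P_\Omega$, and let $B\subseteq E$ be the set of tubes on which some element of $K(\Omega)$ is nonzero.

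*Step 1: $B$ is small.* Obtain $\Omega_t$ from $\Omega$ by keeping the samples of each tube independently with probability $t$. Let $\Omega_t^{-e}$ be $\Omega_t$ without tube $e$, and put $D(t)=\mathbb E\dim K(\Omega_t)$. Differentiating the product measure gives
$$-D'(t)=\sum_e\mathbb E\Big[\dim K(\Omega_t^{-e})-\dim K\big(\Omega_t^{-e}\cup(\{e\}\times A_e)\big)\Big].$$
Suppose that some element of $K(\Omega_t^{-e})$ is nonzero at a position $(e,c)$. The set $A_e$ is independent of $\Omega_t^{-e}$ and contains $c$ with probability at least $\eta$, in which case the dimension drops. Since $K(\Omega)\subseteq K(\Omega_t^{-e})$, we get $-D'(t)\ge\eta\,\mathbb E|B|$.

Let $\delta=\eta/N$. The sampling law of $\Omega_{1-\delta}$ has $(1-\delta)f\ge h$ in place of $f$. Integrating over $[1-\delta,1]$ and applying Theorem 3.3 gives
$$\delta\eta\,\mathbb E|B|\le D(1-\delta)=o(n^2).$$

*Step 2: two likely events.* Choose $\sigma>0$ with $\max_k r_k\le(1-3\sigma)n$ for large $n$. Put $b=\lceil\sigma n\rceil$, and fix $0<\xi<\min\{\sigma/8,\ \eta/(2N)\}$. By Step 1, with probability tending to one,
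$$|B|\le\xi^2n^2.$$
For nonempty $S$ we have $f(W_S)\ge d(S)+\eta$, and $d_k\ge\max(\alpha_k,\beta_k)$. Hoeffding's inequality and a union bound therefore show that, with probability tending to one,
$$\sum_j\dim Q_{A_{ij}}W_S\ge r(S)+N\xi n\quad\text{for all rows }i\text{ and all }S\ne\emptyset, \tag{10}$$
and likewise for all columns. Assume that both events occur.

*Step 3: the kernel is zero.* Let $I$ and $J$ be the sets of rows and columns that contain more than $\xi n$ elements of $B$. Then $|I|,|J|\le\xi n$. Let $\mathcal Z\in K(\Omega)$, and write
$$\widehat{\mathcal Z}^{(k)}=G_k\mathbf V_k^T+\mathbf U_kH_k^T.$$
This matrix is supported on $B$. Lemma 4.1, applied on $I^c\times J^c$, gives
$$G_k[I^c]\,\mathbf V_k[J^c]^T+\mathbf U_k[I^c]\,H_k[J^c]^T=0,$$
where brackets select rows. Since $\mathbf U_k[I^c]$ has full column rank, the columns of $H_k[J^c]$ lie in the column space of $\mathbf V_k[J^c]$. Hence every row of $\widehat{\mathcal Z}^{(k)}$, restricted to $J^c$, lies in that space. This includes the rows in $I$.

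Deleting the columns in $J$ lowers the sum in (10) by at most $N\xi n$. Lemma 4.2, applied to each horizontal slice, now shows that $\mathcal Z$ vanishes on all columns in $J^c$. By symmetry, it vanishes on all rows in $I^c$. Each $\widehat{\mathcal Z}^{(k)}$ is thus supported on $I\times J$. A second application of Lemma 4.1 gives $\mathcal Z=0$. ∎

For uniform sampling, define
$$p^*=\min\{p\in[0,1]:h(W)\le f_p(W)\text{ for all }W\},\qquad \bar d=\frac1N\sum_kd_k.$$
The ratio $\bar d$ is the one at which the number of samples matches $\dim\mathcal M_{\mathbf r}$.

**Corollary 4.5.** *Under uniform sampling at a fixed ratio $p$, the following hold with probability tending to one.*

(i) *If $p>p^*$, a generic tensor is the only solution of (1).*

(ii) *If $p<p^*$, the solutions near a generic tensor form a manifold of dimension $(\Delta+o(1))n_1n_2$, where $\Delta>0$.*

*Moreover, $\bar d\le p^*\le\max_kd_k$.*

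*Proof.* For $W\ne0$, the function $p\mapsto f_p(W)$ is a nonconstant nondecreasing polynomial, hence strictly increasing. Theorems 4.4 and 3.3 give (i) and (ii). Taking $W=\mathbb C^N$ gives $p^*\ge\bar d$. Every $W$ projects isomorphically onto some $\dim W$ coordinates, so $f_p(W)\ge p\dim W$. With (3), this gives the upper bound. ∎

**Remark 4.6.** In [1], $m$ positions are drawn with replacement. If $m/(n_1n_2n_3)\to\lambda$, Poissonization places the observed set, with probability tending to one, between two uniform samples with ratios arbitrarily close to $1-e^{-\lambda}$. By monotonicity, the threshold in that model is $\lambda^*=-\log(1-p^*)$. The convergence analysis of [1] requires the sampling operator to be injective on the tangent space. Below $\lambda^*$, this fails with high probability at every point of $\mathcal M_{\mathbf r}$.

## 5 Explicit Thresholds

### 5.1 The Fourier Transform and Color Images

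The subspaces $W_S$ give the *slice inequalities*
$$d(S)\le f_p(W_S)=\mathbb E\operatorname{rank}\big[\phi_k(c)\big]_{c\in A,\,k\in S},\qquad S\subseteq[N]. \tag{11}$$
The right side is nondecreasing and submodular in $S$, so (11) defines a polymatroid in the variables $d_k$.

**Theorem 5.1.** *For the DFT of any length, and for the DCT of length three, $p^*$ is the least $p$ that satisfies (11). For the DCT of length three, these inequalities are*
$$\begin{gathered}
d_1,\ d_3\le1-(1-p)^3,\qquad d_2\le1-(1-p)^2,\\
d_1+d_2,\ d_2+d_3\le3p-p^3,\qquad d_1+d_3\le3p-p^2,\\
d_1+d_2+d_3\le3p.
\end{gathered}$$

*Proof.* It suffices to show that, for every $p$, some $W_S$ attains $\Delta$.

The inclusion $(T\cap W_1^E)+(T\cap W_2^E)\subseteq T\cap(W_1+W_2)^E$, applied to a generic tangent space $T$, gives
$$h(W_1)+h(W_2)\le h(W_1+W_2)+h(W_1\cap W_2).$$
The function $f_p$ satisfies the reverse inequality. The maximizers of $h-f_p$ are therefore closed under sums, and there is a largest one, $W^*$.

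Suppose that a permutation of the coordinates of $\mathbb C^N$ has every $\phi_k$ as an eigenvector. Acting on tubes, it preserves each tangent space, so it preserves $h$. It also preserves $f_p$, and hence it preserves $W^*$. For the DFT, take the cyclic shift. Its eigenvalues are distinct, so $W^*=W_S$ for some $S$.

For the DCT of length three, the basis is proportional to $(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$. Computing the ranks of its submatrices gives the listed right sides. Reversal of the coordinates shows that
$$W^*=W_{\rm ev}\oplus W_{\rm od},\qquad W_{\rm ev}\subseteq W_{\{1,3\}},\quad W_{\rm od}\subseteq W_{\{2\}}.$$
If $W^*$ is not of the form $W_S$, then $W_{\rm ev}$ is a line other than $W_{\{1\}}$ and $W_{\{3\}}$. Put $W^+=W_{\{1,3\}}\oplus W_{\rm od}$, $a=\alpha_1+\alpha_3$ and $b=\beta_1+\beta_3$. For generic factors,
$$\frac{\dim(T_1+T_3)}{|E|}\to y:=1-(1-a)_+(1-b)_+,\qquad \frac{\dim(T_1\cap T_3)}{|E|}\to x:=d_1+d_3-y.$$
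Thus $h(W^*)=h(W_{\rm od})+x$ and $h(W^+)=h(W^*)+y$. Since $W^*$ is the largest maximizer,
$$x\ge f_p(W^*)-f_p(W_{\rm od}),\qquad y<f_p(W^+)-f_p(W^*)\le1. \tag{12}$$
It follows that $a,b<1$ and $y\ge\max(a,b)$. Hence
$$x=2\gamma\alpha_1\alpha_3\le ab/2\le y^2/2\le y/2. \tag{13}$$
Now use $f_p(W^*)\ge p\dim W^*$ in (12). If $W_{\rm od}=0$, we get $x\ge p$ and $y<2p$. If $W_{\rm od}=W_{\{2\}}$, we get $x\ge p^2$ and $y<p$. Both contradict (13). ∎

For prime $N$, every minor of the DFT matrix is nonzero by Chebotarev's theorem [19]. The right side of (11) is then $\mathbb E\min(|A|,|S|)$, the largest value possible for any transform. Hence, for each multi-rank, the DFT of prime length has the smallest threshold among all transforms of that length.

The table evaluates the limiting thresholds at the proportions of the $481\times321\times3$ image in [1].

| Multi-rank | Dimension count $\bar d$ | $p^*$ for the DFT | $p^*$ for the DCT |
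|---|---|---|---|
| $(29,5,1)$ | 0.059 | 0.059 | 0.059 |
| $(5,29,1)$ | 0.059 | 0.059 | 0.075 |
| $(174,30,6)$ | 0.296 | 0.336 | 0.336 |
| $(261,45,9)$ | 0.394 | 0.559 | 0.559 |

In the last row, the sampling ratios $0.4$ and $0.5$ exceed the dimension count but do not determine the tensor.

### 5.2 The Cosine Transform at Low Rank

Let $\operatorname{supp}W$ be the set of coordinates on which $W$ does not vanish identically.

**Theorem 5.2.** *Fix $\gamma$ and a probability vector $w$, and let $\alpha_k=\varepsilon w_k$. For every transform,*
$$\lim_{\varepsilon\to0}\frac{p^*}{\bar d}=\Lambda(w):=\max_{S\ne\emptyset}\frac{N\,w(S)}{|\operatorname{supp}W_S|}.$$
*For the DCT, $\Lambda\equiv1$ if $N$ is a power of two. Otherwise $\max_w\Lambda(w)=q/(q-1)$, where $q$ is the least odd prime factor of $N$.*

*Proof.* For $W\ne0$, let $S_W=\{k:\phi_k\in W\}$, and let $p_W$ solve $f_{p_W}(W)=h(W)$. Then $p^*=\sup_Wp_W=O(\varepsilon)$. By (4) and the definition of $f_p$, uniformly in $W$,
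$$h(W)=(1+\gamma)\varepsilon\,w(S_W)+O(\varepsilon^2),\qquad f_p(W)=p\,|\operatorname{supp}W|+O(p^2).$$
Hence $p_W/\bar d=Nw(S_W)/|\operatorname{supp}W|+O(\varepsilon)$. Since $W\supseteq W_{S_W}$, the limit follows. Clearly
$$\max_w\Lambda(w)=N/\min_k|\operatorname{supp}\phi_k|.$$

It remains to count the zeros of the DCT vectors. The vector $\phi_1$ has none. For $k\ge2$, write $(k-1)/N=u/v$ in lowest terms, so that $v>1$ divides $N$. Then $\phi_k(c)=0$ exactly when $u(2c-1)/v$ is an odd integer. This happens for $N/v$ values of $c$ if $u$ and $v$ are both odd, and never otherwise. So there are no zeros if $N$ is a power of two. In all other cases, the largest number of zeros is $N/q$, attained at $k-1=N/q$. ∎

The image and video data in [1] have $N=3$ and $N=180$. For both lengths, the worst-case factor is $3/2$.

### 5.3 Sets of Slices Are Not Enough

Let $n_1=n_2$ and $N=16$. Take any orthogonal basis with $\phi_1=(1,\dots,1)$ and $\phi_2=(1,\dots,1,-15)$. Let $\alpha_1=\alpha_2=1/4$, let the other ranks be zero, and sample uniformly at ratio $p=0.1$. Then $d_1=d_2=7/16$, while
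$$f_p(W_{\{1\}})=f_p(W_{\{2\}})=1-0.9^{16}>0.81,\qquad f_p(W_{\{1,2\}})=1.1-0.9^{15}>0.89.$$
Hence (11) holds strictly for every nonempty $S$.

Now let $W$ be the last coordinate line, which is spanned by $\phi_1-\phi_2$. Formula (4) gives $h(W)=1/8$, whereas $f_p(W)=1/10$. The completions therefore have dimension at least $(1/40-o(1))n^2$. The reason is that, to first order, any matrix in $U_1\otimes V_2+U_2\otimes V_1$ can be moved from one transformed slice to the other. Only the last frontal slice registers the move.

### 5.4 Sampling at the Dimension Count

A suitable sampling law removes the gap between the threshold and the dimension count.

**Corollary 5.3.** *For every transform and all limiting ranks, there are laws $\mu$ that satisfy the hypothesis of Theorem 4.4 and have sampling ratio arbitrarily close to $\bar d$.*

*Proof.* Order the slices as in (3), and put $d_0=1$. For $0\le t\le N$, choose a set $D_t$ of $t$ coordinates such that $Q_{D_t}$ is injective on $W_{[t]}$. Give $D_t$ probability $d_t-d_{t+1}$. Then $\mathbb E|A|=\sum_kd_k$, and (3) gives $f\ge h$. Mix this law with an arbitrarily small mass on $A=[N]$. Since $h(W)<\dim W$ for $W\ne0$, all the inequalities become strict. ∎

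## 6 Conclusion

For fixed tube length and proportional ranks, the inequalities $h(W)<f(W)$ decide generic unique completion, except in the boundary case of equality. The threshold depends on how the rank is distributed among the slices and on the transform, and it can be well above the dimension count.

Several questions remain open. We have no closed form for $h$ on all subspaces outside the range of (4). We do not know whether the slice inequalities suffice for the DCT when $N\ge4$. Growing tube lengths, stability under noise, and efficient recovery down to $p^*$ are also not treated here.

## 7 Appendix

### 7.1 Proof of Proposition 2.1

(i) Define $h(W)=\inf_{\mathsf F}[h_{\mathsf F}(W)+\epsilon(\mathsf F)]$ over all configurations. This function depends on the ranks only through $\alpha$ and $\beta$. It is upper semicontinuous because each $h_{\mathsf F}$ is. By definition, $h_n\ge h-\epsilon_n$. Applying (5) to $\mathsf F^{[n]}$ gives, for each fixed $\mathsf F$,
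$$h_n(W)\le h_{\mathsf F}(W)+\epsilon(\mathsf F)+o(1)\quad\text{uniformly in }W. \tag{14}$$
Hence $h_n(W)\to h(W)$.

(ii) The first claim follows from (2). For the second, filter $T_{\mathcal X}\cap W^E$ by the spaces $T_{\mathcal X}\cap(W\cap W_{[t]})^E$. The $t$-th quotient is zero unless $\dim(W\cap W_{[t]})$ jumps at $t$. In that case, taking the $t$-th transformed slice embeds the quotient in $T_t$. Summation by parts gives (3).

(iii) By (i), we may change the ranks by $o(n)$ and assume that $\sum_kr_k\le n$. Generic spaces $U_1,\dots,U_N$ are then independent, and so are $V_1,\dots,V_N$. Choose complements $U_0$ and $V_0$ of their sums. Then
$$T_{\mathcal X}=\bigoplus_{k,l=0}^NU_k\otimes V_l\otimes\operatorname{span}\{\phi_k,\phi_l\},\qquad W^E=\bigoplus_{k,l=0}^NU_k\otimes V_l\otimes W.$$
Intersecting term by term gives (4). ∎

### 7.2 Proof of Lemma 3.1

Let $W_n$ maximize $h_n-f$, a function with finitely many values. Suppose that $W_n\to W$ along a subsequence. By (14) and semicontinuity, the upper limit of $h_n(W_n)-f(W_n)$ along it is at most $h_{\mathsf F}(W)+\epsilon(\mathsf F)-f(W)$ for every $\mathsf F$. It is therefore at most $\Delta$. By compactness, we can fix $n$ with
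$$\epsilon_n+\max_W\,[h_n(W)-f(W)]\le\Delta+\delta/2.$$

A single tensor need not be generic for all $W$ at once, so we average over many. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of the $\phi_k$. For $a\in\mathbb Z/L\mathbb Z$, choose families of factors $\mathbf U^a=(\mathbf U_k^a)_k$ and $\mathbf V^a=(\mathbf V_k^a)_k$ for $\mathcal M_{\mathbf r}$, with all entries jointly algebraically independent over $\mathbb K$. Let $\mathsf F$ consist of the spaces $\bigoplus_aU_k^a$ and $\bigoplus_aV_k^a$. Then $\epsilon(\mathsf F)=\epsilon_n$, and $h_{\mathsf F}$ is the average of $h_{(U^a,V^b)}$ over the $L^2$ pairs $(a,b)$.

Given $W$, let $\mathbb K'$ be generated over $\mathbb K$ by the entries of a basis of $W$. Its transcendence degree over $\mathbb K$ is at most $N^2$. Call $(a,b)$ *exceptional* if the entries of $(\mathbf U^a,\mathbf V^b)$ are algebraically dependent over $\mathbb K'$. Every other pair satisfies $h_{(U^a,V^b)}(W)=h_n(W)$, because the relevant minors are polynomials over $\mathbb K'$.

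For fixed $j$, the $L$ pairs $(a,a+j)$ partition the entries. Each exceptional pair among them lowers the joint transcendence degree of the entries by at least one. Passing from $\mathbb K$ to $\mathbb K'$ lowers it by at most $N^2$. So at most $N^2L$ pairs are exceptional in total. Each contributes at most $N$, and hence $h_{\mathsf F}(W)\le h_n(W)+N^3/L$ for every $W$. Take $L\ge2N^3/\delta$. ∎

### 7.3 Proof of Lemma 3.2

Permutations of rows and columns can be absorbed into $O_1$ and $O_2$, and they preserve the law of $\Omega$. So the law of $C_e$ does not depend on $e$.

Let $\iota$ be an isometry onto $T'\cap W^E$. Then
$$M=\iota\,(\mathrm{Id}+s\,\iota^*P_\Omega\iota)^{-1}\iota^*.$$
This gives $0\preceq M_{ee}\preceq C_e\preceq\Pi_W$ and the first identity in (6). Put $Y=sQ_{A_e}C_eQ_{A_e}$. The Woodbury formula for adding the samples of tube $e$ yields
$$sQ_{A_e}M_{ee}Q_{A_e}=Y-Y(\mathrm{Id}+Y)^{-1}Y=\mathrm{Id}-(\mathrm{Id}+Y)^{-1}.$$
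Since $C_e$ is independent of $A_e$, the second identity in (6) follows.

For (7), we use the following consequence of [20, Corollary 17]. A function of independent Haar unitaries of orders at least $n$ that is $\ell$-Lipschitz in the Frobenius metric has variance at most an absolute constant times $\ell^2/n$. Below, implied constants depend only on $s$ and $N$.

Fix a pattern $\omega=(A_{e'})_{e'}$ with $A_e=\emptyset$, so that $C_e=M_{ee}$. In operator norm, $M$ is a $(2+2s)$-Lipschitz function of $P_W$. Replacing $O_i$ by $\tilde O_i$ changes $P_W$ by at most $2\|O_1-\tilde O_1\|+2\|O_2-\tilde O_2\|$. Hence each entry of $M$ has variance $O(1/n)$ over $O=(O_1,O_2)$, uniformly in $\omega$.

Let $e'\ne e$, and suppose that these tubes lie in different rows; the case of different columns is the same. Changing the sign of the row of $O_1$ that corresponds to $e$ preserves Haar measure. It conjugates $M$ by a diagonal sign matrix, because that matrix commutes with $P_\Omega$. This changes the sign of $M_{ee'}$, so $\mathbb E_OM_{ee'}=0$. Consequently the numbers $x_{e'}(\omega)=\mathbb E_O\|M_{ee'}\|_F^2$ satisfy
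$$\max_{e'\ne e}x_{e'}(\omega)=O(1/n),\qquad \sum_{e'}x_{e'}(\omega)=\mathbb E_O\operatorname{Tr}(M^2)_{ee}\le N. \tag{15}$$

Now change $\omega$ at a single tube $e'\ne e$. This changes $P_\Omega$ by an operator $\Gamma$ that is supported on that tube and has $\|\Gamma\|\le1$. If $M'$ is the new value of $M$, two applications of the resolvent identity give
$$M'-M=-sM\Gamma M+s^2M\Gamma M'\Gamma M.$$
So $\|M'_{ee}-M_{ee}\|_F\le(s+s^2)\|M_{ee'}\|_F^2$. The conditional mean $m(\omega)=\mathbb E_OC_e$ therefore changes by at most $(s+s^2)x_{e'}(\omega)$. The Efron–Stein inequality and (15) give
$$\mathbb E\|m-\mathbb Em\|_F^2\le(s+s^2)^2\,\mathbb E\sum_{e'\ne e}x_{e'}(\omega)^2=O(1/n).$$
Adding the conditional variance over $O$ proves (7). ∎

### 7.4 Proof of Lemma 4.1

We find $H_1\in\mathbb C^{b\times m_1}$ and $H_2\in\mathbb C^{b\times m_2}$ such that $H_1ZH_2^T\ne0$ for every nonzero $Z$ supported on $B$. Any $r$-dimensional subspaces $U\subseteq\ker H_1$ and $V\subseteq\ker H_2$ then have the required property. By semicontinuity, so do generic ones.

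A matrix of rank $t\ge1$ is a rational function of the $t$ rows and $t$ columns through an invertible $t\times t$ submatrix. These contain fewer than $bt/4$ positions of $B$. Since also $|B|<b^2/4$, the matrices of rank $t$ supported on $B$ form a set of dimension less than $b\min(b,t)/4$.

Fix such a matrix, and write $Z=Z_1Z_2^T$ with factors of full column rank $t$. The linear map
$$(H_1,H_2)\mapsto(Y_1,Y_2)=(H_1Z_1,H_2Z_2)$$
is onto $(\mathbb C^{b\times t})^2$. The pairs with $\operatorname{rank}Y_1=a$ and $Y_1Y_2^T=0$ have codimension
$$(b-a)(t-a)+ab\ge b\min(b,t)/4.$$
Indeed, the first term suffices when $a<\min(b,t)/2$, and the second suffices otherwise. So, for each $t$, the pairs $(H_1,H_2)$ that annihilate some such $Z$ lie in a proper algebraic subset. ∎

### 7.5 Proof of Lemma 4.2

Let $L_k$ be the restriction of $\mathbb C^m\otimes\phi_k$ to the observed positions. Then
$$\dim\sum_{k\in S}L_k=\sum_j\dim Q_{A_j}W_S\ge r(S).$$
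Rado's theorem [21] states that a finite family of subspaces has linearly independent representatives if every $t$ members span at least $t$ dimensions. Apply it with $L_k$ repeated $r_k$ times. We obtain matrices $\mathbf V_k$ for which the restrictions of the arrays $v\otimes\phi_k$, over all $k$ and all columns $v$ of $\mathbf V_k$, are independent. The same then holds for generic matrices, and it forces every $x_k$ to be zero. ∎

### 7.6 Proof of Lemma 4.3

Let $\mathcal Y$ be the irreducible variety of tensors of multi-rank at most $\mathbf r$, and let $\mathcal Y'$ be the Zariski closure of $P_\Omega\mathcal Y$. By hypothesis, there is a dense Zariski open set $\mathcal Y^\circ\subseteq\mathcal M_{\mathbf r}$ whose points $\mathcal X$ have two properties:

(a) There are $u_k\notin U_k$ and $v_k\notin V_k$ such that $P_\Omega$ is injective on the space $T^+\supseteq T_{\mathcal X}$ built as in (2) from $U_k+\mathbb Cu_k$ and $V_k+\mathbb Cv_k$.

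(b) The point $P_\Omega\mathcal X$ is a smooth point of $\mathcal Y'$.

By (a), $\dim\mathcal Y'=\dim\mathcal Y$. At each point of $\mathcal Y^\circ$, the map $P_\Omega$ therefore sends the tangent space onto that of $\mathcal Y'$. The image of $\mathcal Y\setminus\mathcal Y^\circ$ has smaller dimension than $\mathcal Y'$. So, for generic $\mathcal X$, every solution $\mathcal X'$ of (1) lies in $\mathcal Y^\circ$ and satisfies $P_\Omega T_{\mathcal X'}=P_\Omega T_{\mathcal X}$.

Let $u$ belong to the column space of the $k$-th transformed slice of $\mathcal X'$, and take $v_k$ and $T^+$ from (a) for $\mathcal X$. The tensor $u\otimes v_k\otimes\phi_k$ lies in $T_{\mathcal X'}$, so it has the same samples as some element of $T_{\mathcal X}$. Both tensors lie in $T^+$, so they are equal. Thus $u\otimes v_k\in T_k$, and $v_k\notin V_k$ forces $u\in U_k$.

It follows that $\mathcal X'\in T_{\mathcal X}$. Hence $\mathcal X'-\mathcal X\in T_{\mathcal X}\cap\ker P_\Omega=0$. ∎
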